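# Estimation of a Convex Function: Max–Min Formulas and Exact Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Isotonic regression has a max–min formula and an exact algorithm whose operation count depends only on the sample size. We obtain both for univariate convex regression, with arbitrary design points and positive weights. The slope of the least squares estimator is an alternating maximum and minimum of slopes of unconstrained linear spline fits, and a second formula gives the value once the slope is known. The estimator can be computed exactly with $O(n^3)$ arithmetic operations and comparisons, in strongly polynomial time, and so can the piecewise linear $\ell_1$ trend filter. The formulas extend to the univariate log-concave maximum likelihood estimator and to the least squares estimator of a convex decreasing density. They also represent the second and third derivatives at zero of the invelope of integrated Brownian motion $+\,t^4$ as geometrically convergent limits of explicit functionals of the path.

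*Key words and phrases.* Convex regression, invelope, linear splines, log-concave density, max–min formula, strongly polynomial algorithm, trend filtering.

## 1 Introduction

Much of the theory of monotone estimation rests on the identity
$$
\text{isotonic fit at } x_0=\max_{s\le x_0}\ \min_{t\ge x_0}\ \{\text{average of the responses on }[s,t]\}.
$$
This formula and the pool adjacent violators algorithm go back to Ayer, Brunk, Ewing, Reid and Silverman (1955); see also Robertson, Wright and Dykstra (1988). Total variation denoising, whose fits are also piecewise constant, has exact algorithms due to Davies and Kovac (2001) and Johnson (2013), and a min–max formula due to Chatterjee (2026).

Least squares under a concavity restriction was proposed by Hildreth (1954). Groeneboom, Jongbloed and Wellner (2001b), referred to below as GJW, characterized convex regression and density estimators by inequalities for their second integrals. They expressed the limit distributions through the "invelope" constructed in Groeneboom, Jongbloed and Wellner (2001a). These characterizations allow one to check a proposed solution, but they do not produce one. The absence of an explicit formula is a recognized difference from the monotone case; see for example the introduction of Deng, Han and Sen (2020).

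There is a corresponding gap in computation. Algorithms for convex fitting include those of Dykstra (1983), Fraser and Massam (1989), and Groeneboom, Jongbloed and Wellner (2008). Convex quadratic programs can be solved in time polynomial in the bit length of the input (Kozlov, Tarasov and Khachiyan (1979)). The method of Granot and Skorin-Kapov (1990) removes the dependence of the operation count on the responses, but not on the bit length of the design and weights. Pang and Chandrasekaran (1985) bounded the number of pivots for certain special classes of matrices. We know of no earlier exact algorithm for convex regression with general design and weights whose operation count is polynomial in $n$ alone.

Here we fill both gaps. Choose knots $\cdots<s_2<s_1<x_0<t_1<t_2<\cdots$ among the design points, fit a continuous piecewise linear function with these knots by unconstrained least squares, and let $\beta(s,t)$ be its slope at $x_0$. We show that the convex least squares estimator $\hat r_n$ satisfies
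$$
\hat r_n'(x_0)=\max_{s_1}\min_{t_1}\ \min_{s_2}\max_{t_2}\ \max_{s_3}\min_{t_3}\cdots\ \beta(s,t) \tag{1.1}
$$
whenever $x_0$ lies strictly between two successive design points. For piecewise constant fits only the first two operators would matter, and we would recover the classical formula. Linear pieces are coupled by continuity, and each further knot reverses the sign of the coupling.

Formula (1.1) has exponentially many terms, and so does every max–min formula for this estimator that is built from affine functions of the responses. Nevertheless, a table of $O(n^2)$ thresholds suffices to find the right knots, and this gives an exact $O(n^3)$ algorithm. This is a worst-case guarantee; we make no claim about speed in practice.

The paper is organized as follows. Section 2 proves (1.1), a companion formula for $\hat r_n(x_0)$, and versions for log-concave densities and for convexity of higher order. Section 3 gives the algorithm and extends it to the $\ell_1$ trend filter of Kim, Koh, Boyd and Gorinevsky (2009). Section 4 treats the least squares density estimator of GJW and the invelope. The maximum likelihood estimator of a convex density is not covered, and the complexity bound is proved only for the two regression problems of Section 3.

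## 2 Max–min formulas

We will read (1.1) as the value of a game in which two players place knots, moving outward from $x_0$. Lemma 2.2 writes the difference between a spline fit and the convex fit as an alternating sum of nonnegative terms, one for each move. Either player can make all of his own terms vanish, and the formulas follow.

### 2.1 Linear spline kernels

Fix knots
$$
s_p<\cdots<s_1<x_0<t_1<\cdots<t_q,
$$
and put $s_0=t_0=x_0$ and $J=[s_p,t_q]$. The point $x_0$ is not a knot. Let $V$ be the space of continuous functions on $J$ that are linear between successive knots, and let $V^0$ consist of those that are constant on $[s_1,t_1]$. We write $[h'](u)=h'(u+)-h'(u-)$, taking $h'=0$ outside $J$.

Let $\mu$ be a finite measure on $J$. We assume that it charges each $(t_j,t_{j+1}]$ and each $[s_{j+1},s_j)$ with $j\ge1$, and that its restriction to $[s_1,t_1]$ has at least two support points. Then $\langle g,h\rangle=\int gh\,d\mu$ is an inner product on $V$. Define $K_0\in V^0$ and $K_1\in V$ by
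$$
\langle K_0,h\rangle=h(x_0)\quad(h\in V^0),\qquad \langle K_1,h\rangle=h'(x_0)\quad(h\in V),
$$
and, for $i=0,1$, put
$$
B_i(u)=\begin{cases}\langle K_i,(\cdot-u)_+\rangle,&u>x_0,\\ \langle K_i,(u-\cdot)_+\rangle,&u<x_0.\end{cases}
$$
Both functions $B_i$ vanish at every knot.

Sign alternation of spline kernels is a classical phenomenon; see Ciesielski (1963), Birkhoff and de Boor (1964) and Karlin (1968). We prove the version that we need.

**Lemma 2.1** *For $i=0,1$ and $1\le j\le q$, the quantities*
$$
K_i(t_j),\qquad -[K_i'](t_j),\qquad B_i(u)\quad(t_{j-1}<u<t_j)
$$
*are zero or have sign $(-1)^{j-1}$. The corresponding quantities at $s_j$ and on $(s_j,s_{j-1})$ are zero or have sign $(-1)^{j-1+i}$.*

**Proof:** By reflection it suffices to treat the right side. We drop the index $i$ and put $M_j=\int_{(t_j,t_q]}K\,d\mu$ for $j\ge1$. The spline $\{K-K(t_j)\}1_{[t_j,t_q]}$ vanishes on $[s_1,t_1]$, so it is orthogonal to $K$. Hence
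$$
K(t_j)M_j=\int_{(t_j,t_q]}K^2\,d\mu .
$$
Thus $M_j$ is zero or has the sign of $K(t_j)$, and $K(t_j)=0$ forces $K=0$ on $[t_j,t_q]$. The same holds on the left. Since $B(t_j)=0$, we also have
$$
B(u)=\int_{(u,t_j]}(x-u)K(x)\,d\mu(x)+(t_j-u)M_j,\qquad x_0<u\le t_j. \tag{2.1}
$$

First let $j=1$. On $[s_1,t_1]$ the kernel $K_0$ equals the positive constant $\langle K_0,K_0\rangle$, so $B_0\ge0$ on $(x_0,t_1)$ by (2.1).

The kernel $K_1$ has positive slope $\langle K_1,K_1\rangle$ on $[s_1,t_1]$, and $\int K_1\,d\mu=0$. The signs of the two tail integrals therefore force $K_1(s_1)\le0\le K_1(t_1)$. For $u\in[s_1,t_1]$ consider
$$
T(u)=\int_{(u,t_q]}K_1\,d\mu=-\int_{[s_p,u]}K_1\,d\mu .
$$
The first expression is nonnegative if $K_1(u)\ge0$, and the second if $K_1(u)\le0$. Hence $B_1(u)=\int_u^{t_1}T(v)\,dv\ge0$ on $(x_0,t_1)$.

Now let $j\ge2$. If $K(t_{j-1})=0$, all the quantities with index $j$ vanish. Otherwise we may suppose, after a change of sign, that $K(t_{j-1})>0$. Since $B(t_{j-1})=0$, (2.1) rules out $K(t_j)>0$. So $K(t_j)\le0$, $M_j\le0$, and $K$ has a zero $z\in(t_{j-1},t_j]$. By (2.1), $B\le0$ on $[z,t_j]$. On $[t_{j-1},z]$ the function $B$ is convex and nonpositive at both ends, so it is nonpositive there too.

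This proves the assertions about $K$ and $B$ by induction. It also shows that $(-1)^{j-1}K'\ge0$ on $(t_{j-1},t_j)$ for each $j$, which gives the signs of the jumps. □

**Lemma 2.2** *Let $f$ be convex and Lipschitz on $J$ and differentiable at $x_0$. Let $G$ be a nonnegative function on the knots, and let $g\in V$. Define*
$$
R_i(t_j)=\int_{(t_{j-1},t_j)}|B_i|\,df'+G(t_j)\,\big|[K_i'](t_j)\big|,
$$
*define $R_i(s_j)$ in the same way using $(s_j,s_{j-1})$, and put*
$$
\mathcal E_i=\langle K_i,g-f\rangle+\sum_{\text{knots }u}G(u)[K_i'](u).
$$
*Then*
$$
g'(x_0)-f'(x_0)=\sum_{j=1}^q(-1)^{j-1}R_1(t_j)-\sum_{j=1}^p(-1)^{j-1}R_1(s_j)+\mathcal E_1. \tag{2.2}
$$
*If $g'(x_0)=f'(x_0)$, then*
$$
g(x_0)-f(x_0)=\sum_{j=1}^q(-1)^{j-1}R_0(t_j)+\sum_{j=1}^p(-1)^{j-1}R_0(s_j)+\mathcal E_0. \tag{2.3}
$$

**Proof:** Let $L$ be the tangent to $f$ at $x_0$. Then
$$
f(x)-L(x)=\int_{(x_0,t_q)}(x-u)_+\,df'(u)+\int_{(s_p,x_0)}(u-x)_+\,df'(u),
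$$
so $\langle K_i,f-L\rangle=\int B_i\,df'$. The function $g-L$ belongs to $V$, and to $V^0$ under the hypothesis of (2.3). The left sides of (2.2) and (2.3) therefore equal
$$
\langle K_i,g-L\rangle=\int B_i\,df'-\sum_uG(u)[K_i'](u)+\mathcal E_i
$$
with $i=1$ and $i=0$, respectively. Now apply Lemma 2.1. □

### 2.2 The least squares estimator of a convex regression function

Let $n\ge2$, $x_1<\cdots<x_n$, $w_i>0$ and $y_i\in\mathbb R$. Let $\mathcal L$ be the space of continuous functions on $[x_1,x_n]$ that are linear between successive design points. The estimator $\hat r_n$ is the minimizer of
$$
\phi(r)=\frac12\sum_{i=1}^nw_i\{r(x_i)-y_i\}^2
$$
over the convex functions in $\mathcal L$.

Fix $x_0\in(x_1,x_n)$, not a design point. Consider knots as in Section 2.1, taken among the design points, with $s_p=x_1$ and $t_q=x_n$. We use two spline fits, neither of which is required to be convex:

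- $\beta(s,t)$ is the slope at $x_0$ of the minimizer of $\phi$ over $V$;
- $\alpha(s,t;b)$ is the value at $x_0$ of the minimizer of $\phi$ over $\{g\in V:g'(x_0)=b\}$.

In the next theorem $s_j$ ranges over the design points below $s_{j-1}$, and $t_j$ over those above $t_{j-1}$. Once $x_1$ or $x_n$ has been chosen, the remaining operators on that side are omitted.

**Theorem 2.1** *(Max–min formulas for convex regression.) For all data, and all $x_0\in(x_1,x_n)$ other than the design points,*
$$
\hat r_n'(x_0)=\max_{s_1}\min_{t_1}\ \min_{s_2}\max_{t_2}\ \max_{s_3}\min_{t_3}\cdots\ \beta(s,t), \tag{2.4}
$$
$$
\hat r_n(x_0)=\min_{s_1,t_1}\ \max_{s_2,t_2}\ \min_{s_3,t_3}\cdots\ \alpha\big(s,t;\hat r_n'(x_0)\big). \tag{2.5}
$$
*The operators for the two sides may be interleaved in any way that preserves their order on each side.*

**Proof:** Put $f=\hat r_n$, and let $Z$ consist of $x_1$, $x_n$ and the points where $f$ changes slope. Write $D\phi(f)h$ for the derivative of $\phi$ at $f$ in the direction $h$. At design points $u$ put $G(u)=D\phi(f)(\cdot-u)_+$.

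Since $f$ is optimal, $D\phi(f)$ annihilates affine functions, $G\ge0$, and $G=0$ on $Z$. For unit weights these are the conditions in Lemma 2.6 of GJW. Expanding $h\in\mathcal L$ in the functions $1$, $x$ and $(x-u)_+$ gives
$$
D\phi(f)h=\sum_uG(u)[h'](u). \tag{2.6}
$$

Take $\mu=\sum w_i\delta_{x_i}$. Let $g$ be the fit defining $\beta$, with $i=1$, or the fit defining $\alpha(s,t;f'(x_0))$, with $i=0$. In either case $D\phi(g)K_i=0$, and
$$
D\phi(g)h-D\phi(f)h=\langle g-f,h\rangle. \tag{2.7}
$$
Taking $h=K_i$ in (2.6) and (2.7) shows that $\mathcal E_i=0$.

In both (2.2) and (2.3), the moves of the maximizing player carry a minus sign and those of the minimizing player a plus sign. Suppose that a player always moves to the nearest point of $Z$ strictly beyond the current position on the side concerned. Then $G$ vanishes at his new knot, and $df'$ has no mass on the open interval that he has crossed. All his terms $R_i$ are therefore zero.

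With this strategy the maximizer guarantees an outcome of at least $f'(x_0)$ in (2.4), whatever the opponent does. With the same strategy the minimizer guarantees at most $f'(x_0)$. This proves (2.4), and (2.5) follows in the same way. Neither strategy depends on the interleaving. □

**Remark:** Let $n=4$, $x_i=i$ and $w_i=1$. On $(1,2)$ the formula reads
$$
\hat r_4'=\min\left\{\max\Big(y_2,\frac{5y_2+2y_3-y_4}{6}\Big)-y_1,\ \ \frac{y_3-y_1}{2},\ \ \frac{3y_4+y_3-y_2-3y_1}{10}\right\}.
$$

Stopping the game early gives bounds that involve only a few knots. Let $\beta_{p,q}$ be the right side of (2.4) with at most $p$ moves on the left and $q$ on the right. Here the spline is fitted only to the observations in the closed interval between the outermost knots.

**Corollary 2.1** *Let $p,q\ge1$. If $p$ is odd and $q$ is even, then $\hat r_n'(x_0)\le\beta_{p,q}$. If $p$ is even and $q$ is odd, then $\hat r_n'(x_0)\ge\beta_{p,q}$.*

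**Proof:** Knots at two adjacent design points split the spline fit into two independent problems. So $\beta_{p,q}$ results from (2.4) by forcing $s_{p+1}$ and $t_{q+1}$ to be adjacent to $s_p$ and $t_q$. In the first case this restricts only the minimizer, and in the second only the maximizer. □

**Remark:** The exponential size of (2.4) cannot be avoided. Take $x_0\in(x_1,x_2)$, and consider the knot sets that have a design point strictly inside every piece. Their number is a Fibonacci number, of order $\{(1+\sqrt5)/2\}^n$.

For such a set, $\int K_1\,d\mu=0$ gives $K_1(t_1)>0$, and (2.1) then shows that the values $K_1(t_j)$ alternate strictly. So $K_1$ changes slope exactly at the interior knots, and the functionals $\beta=\sum w_iK_1(x_i)y_i$ are all different. Each equals $\hat r_n'(x_0)$ on a nonempty open set of responses. This set is obtained from (2.6) by prescribing positive changes of slope at the interior knots and positive values of $G$ at the other interior design points. Any expression for $\hat r_n'(x_0)$ by finitely many maxima and minima of affine functions of $y$ must therefore contain all these functionals.

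### 2.3 The maximum likelihood estimator of a log-concave density

Let $x_1<\cdots<x_n$, $n\ge2$, be the distinct values in a sample, with relative frequencies $w_i$. The log-concave maximum likelihood estimator is $e^{-f}1_{[x_1,x_n]}$, where $f$ minimizes
$$
\psi(g)=\sum_{i=1}^nw_ig(x_i)+\int_{x_1}^{x_n}e^{-g(x)}\,dx
$$
over the convex functions in $\mathcal L$; see Section 2 of Dümbgen and Rufibach (2009). The function $\psi$ is strictly convex on $\mathcal L$ and tends to infinity along every ray. It thus has a unique minimizer on every affine subspace.

**Theorem 2.2** *Formulas (2.4) and (2.5) hold with $f$ in place of $\hat r_n$, when $\beta$ and $\alpha$ are defined using $\psi$ in place of $\phi$.*

**Proof:** Given the knots and the spline fit $g$, let $\mu$ have the positive Lebesgue density
$$
\int_0^1\exp\{-f(x)-v(g(x)-f(x))\}\,dv .
$$
Then (2.7) holds for $\psi$, and the rest of the proof of Theorem 2.1 is unchanged. The measure depends on the knots, but the signs in Lemma 2.2 and the players' strategies do not depend on the measure. □

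This choice of $\mu$ is in the spirit of the self-induced weights in Section 2.2 of GJW.

### 2.4 Convexity of higher order

A matrix is *totally nonnegative* if all its minors are nonnegative. The slope formula is a special case of a result on isotonic regression in a totally nonnegative metric.

**Theorem 2.3** *Let $Q$ be a symmetric, positive definite and totally nonnegative $N\times N$ matrix. Let $\hat b$ minimize $(b-z)^TQ(b-z)$ over $b_1\le\cdots\le b_N$. Fix an index $i$. Starting from $s_0=t_0=i$, let the knots range over the half-integers until $1/2$ and $N+1/2$ are reached. Let $\beta(s,t)$ be the $i$th coordinate of the minimizer over the vectors that are constant between successive knots. Then $\hat b_i$ equals the right side of (2.4).*

**Proof:** Suppose that $E$ and $F$ have equally many columns, and that the columns of each are indicators of disjoint intervals, listed from left to right. By multilinearity $\det(E^TQF)$ is a sum of minors of $Q$, so
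$$
\det(E^TQF)\ge0. \tag{2.8}
$$

Now let the columns of $E$ be the indicators of the blocks between the knots. Let $e$ be the unit vector corresponding to the block that contains $i$, and put $\kappa=E(E^TQE)^{-1}e$. Then $\beta(s,t)=\kappa^TQz$. By Cramer's rule and (2.8), $(-1)^{j-1}\kappa\ge0$ on $(t_{j-1},t_j)$ and on $(s_j,s_{j-1})$, and $\kappa_i\ge0$.

For half-integers $u$, put $B(u)=\kappa^TQ1_{(u,\infty)}$ if $u>i$, and $B(u)=-\kappa^TQ1_{(-\infty,u)}$ if $u<i$. This function vanishes at the knots. For $t_{j-1}<u<t_j$, Cramer's rule gives
$$
B(u)=\det(E^TQF)/\det(E^TQE),
$$
where $F$ is $E$ with the column for the block of $i$ replaced by $1_{(u,t_j)}$. If $j\ge2$, subtract this column from the column $1_{(t_{j-1},t_j)}$ and then move it $j-1$ places to the right. Now (2.8) applies and shows that $(-1)^{j-1}B(u)\ge0$. By reflection, $(-1)^jB\ge0$ on $(s_j,s_{j-1})$.

Write $[h](u)=h_{u+1/2}-h_{u-1/2}$ at interior half-integers. The optimality conditions for $\hat b$ give multipliers $G(u)\ge0$ with $G(u)[\hat b](u)=0$ and $h^TQ(\hat b-z)=\sum_uG(u)[h](u)$ for all $h$. Hence
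$$
\beta(s,t)-\hat b_i=\sum_uB(u)[\hat b](u)-\sum_uG(u)[\kappa](u).
$$
The signs are those of (2.2), so the strategies used for Theorem 2.1 finish the proof. □

To apply this, let $D$ map $(r(x_1),\dots,r(x_n))$ to its successive divided differences of order $k-1$, where $1\le k<n$, and let $\Lambda=\operatorname{diag}(w_i)$. Minimizing $\phi$ subject to $Dr$ being nondecreasing reduces to the problem of Theorem 2.3, with
$$
b=Dr,\qquad z=Dy,\qquad Q=(D\Lambda^{-1}D^T)^{-1}.
$$
After changing the signs of alternate rows and columns, $\pm D$ is a product of nonnegative bidiagonal matrices. The same sign changes therefore make $D\Lambda^{-1}D^T$ totally nonnegative. By Jacobi's formula for the minors of an inverse, $Q$ is totally nonnegative.

So (2.4) holds for the divided differences of order $k-1$ of this estimator, for every $k$. The case $k=1$ is the classical formula, and $k=2$ is convex regression.

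## 3 Exact computation

An algorithm is *strongly polynomial* if its number of arithmetic operations and comparisons is polynomial in the number of inputs, and if on rational input all intermediate numbers have polynomial bit length; see Grötschel, Lovász and Schrijver (1988).

Our algorithm finds the changes of slope from right to left. At each such point, the data on the right affect the fit on the left only through one number, the fitted value. Lemma 3.1 shows that the next change of slope is decided by thresholds for this number. Lemma 3.2 shows how to make the comparisons before the number is known.

### 3.1 Thresholds

For $1\le k<j\le n$ and $a\in\mathbb R$, let $P(k,j,a)$ be the following problem: minimize
$$
\frac12\sum_{i\le j}w_i\{r(x_i)-y_i\}^2
$$
over convex functions $r$ on $[x_1,x_j]$ that are linear between design points, are linear on $[x_k,x_j]$, and satisfy $r(x_j)=a$. For its solution put
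$$
\lambda_{kj}(a)=\sum_{i\le j}w_i\{r(x_i)-y_i\},\qquad \sigma_{kj}(a)=r'(x_j-).
$$
When $k=j-1$ there is no extra linearity restriction, and we write $\lambda_j$ and $\sigma_j$. We also put $\lambda_1(a)=w_1(a-y_1)$.

The solution is continuous in $a$, because $r-a$ is the projection of $y-a$ on a fixed closed convex cone. The minimal value $U(a)$ is convex. Adding a constant $\epsilon$ to the solution shows that
$$
U(a+\epsilon)\le U(a)+\epsilon\lambda_{kj}(a)+O(\epsilon^2),
$$
so $U'=\lambda_{kj}$. Since $U(a)-w_j(a-y_j)^2/2$ is still convex, $\lambda_{kj}$ is a strictly increasing continuous map of $\mathbb R$ onto itself.

For a given pair $k<j$, let $\ell=x_j-x_k$ and $u_i=(x_i-x_k)/\ell$. With all sums over $k<i\le j$, define
$$
q_{11}=\sum w_i(1-u_i)^2,\qquad q_{12}=\sum w_iu_i(1-u_i),\qquad q_{22}=\sum w_iu_i^2,
$$
$$
e_1=\sum w_i(1-u_i)y_i,\qquad e_2=\sum w_iu_iy_i .
$$
Note that $q_{12}\ge0$, $q_{22}>0$ and $q_{12}^2\le q_{11}q_{22}$.

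Let $P^*(k,j,a)$ be the problem $P(k,j,a)$ with the change of slope at $x_k$ allowed to have either sign. For $k=1$ the two problems coincide. On $[x_1,x_k]$ the solution of $P^*$ is the best convex fit with end value $b=r(x_k)$, where $b$ is determined by
$$
\lambda_k(b)+q_{11}b+q_{12}a=e_1. \tag{3.1}
$$
Using (3.1), its weighted sum of residuals is
$$
\sum_{i\le j}w_i\{r(x_i)-y_i\}=q_{12}b+q_{22}a-e_2. \tag{3.2}
$$

**Lemma 3.1** *Each function $\sigma_{kj}$ is increasing. For $2\le k<j$ there is a number $a_{kj}$ such that $P(k,j,a)$ has the same solution as*

*(i) $P^*(k,j,a)$, if $a\ge a_{kj}$;*

*(ii) $P(k-1,j,a)$, if $a\le a_{kj}$.*

*If $b$ is the unique root of*
$$
\lambda_k(b)+(q_{11}+q_{12})b+\ell q_{12}\sigma_k(b)=e_1, \tag{3.3}
$$
*then*
$$
a_{kj}=b+\ell\sigma_k(b),\qquad \sigma_{kj}(a_{kj})=\sigma_k(b),\qquad \lambda_{kj}(a_{kj})=q_{12}b+q_{22}a_{kj}-e_2. \tag{3.4}
$$

**Proof:** We use induction on $j$ and, for fixed $j$, on $k$. Since $q_{12}\ge0$, the root $b(a)$ of (3.1) is continuous and nonincreasing. So the last slope $\{a-b(a)\}/\ell$ of the solution of $P^*$ increases strictly from $-\infty$ to $\infty$. This settles $k=1$.

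For $k\ge2$, the change of slope of that solution at $x_k$ is
$$
\frac{a-b(a)}{\ell}-\sigma_k(b(a)).
$$
By the induction hypothesis $\sigma_k$ is increasing. So this expression is also continuous and increases strictly from $-\infty$ to $\infty$. Let $a_{kj}$ be its zero.

For $a\ge a_{kj}$ the solution of $P^*$ is convex, which gives (i). If the solution of $P(k,j,a)$ has a positive change of slope at $x_k$, it is a local minimizer in $P^*$, hence the global one, and so $a>a_{kj}$. This gives (ii). By (i), (ii) and the induction hypothesis, $\sigma_{kj}$ increases on both sides of $a_{kj}$, and hence on $\mathbb R$.

Finally, at the threshold we have $a=b+\ell\sigma_k(b)$. Substituting this in (3.1) and (3.2) gives (3.3) and (3.4). □

We call the three numbers in (3.4) the *table entry* $(k,j)$.

### 3.2 The algorithm

For $c,d\ge0$ and $e\in\mathbb R$, consider the equation
$$
\lambda_j(a)+ca+d\,\sigma_j(a)=e, \tag{3.5}
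$$
where the term with $d$ is absent if $j=1$. It has a unique root, and (3.3) is of this form. The following procedure returns the best convex fit on $[x_1,x_j]$ whose end value is that root.

**Procedure** $\mathrm{ROOT}(j;c,d,e)$.

1. If $j=1$, return the value $(e+w_1y_1)/(w_1+c)$.
2. Scan $k=j-1,j-2,\dots,2$, and stop at the first $k$ for which
$$
\lambda_{kj}(a_{kj})+c\,a_{kj}+d\,\sigma_{kj}(a_{kj})<e. \tag{3.6}
$$
If there is none, take $k=1$.
3. For this pair $k<j$ compute
$$
\gamma=q_{22}+c+d/\ell,\qquad u=(e+e_2)/\gamma,\qquad v=(q_{12}-d/\ell)/\gamma .
$$
4. Call $\mathrm{ROOT}(k;\,q_{11}-q_{12}v,\,0,\,e_1-q_{12}u)$, and let $b$ be the end value of the result. Extend the result linearly to the value $u-vb$ at $x_j$, and return it.

**Lemma 3.2** *Given the table entries $(k',j')$ with $j'\le j$, the procedure $\mathrm{ROOT}(j;c,d,e)$ is correct and uses $O(j)$ operations.*

**Proof:** The case $j=1$ is clear. For $j\ge2$, let $a$ be the root of (3.5) and $r$ the required fit. Each function
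$$
\Psi_k(z)=\lambda_{kj}(z)+cz+d\,\sigma_{kj}(z)
$$
is strictly increasing.

We claim that $r$ solves $P(k,j,a)$ whenever the scan reaches $k$. This is true for $k=j-1$. If it is true for some $k\ge2$, then $\Psi_k(a)=e$, so (3.6) holds exactly when $a>a_{kj}$. If the test fails, $r$ solves $P(k-1,j,a)$ by Lemma 3.1(ii), and the claim persists.

It follows, by Lemma 3.1(i) when $k\ge2$, that $r$ solves $P^*(k,j,a)$ for the $k$ selected in step 2. With $b=r(x_k)$, equations (3.2) and (3.5) give
$$
q_{12}b+q_{22}a-e_2+ca+d(a-b)/\ell=e,
$$
that is, $a=u-vb$. Equation (3.1) now becomes
$$
\lambda_k(b)+(q_{11}-q_{12}v)b=e_1-q_{12}u .
$$
Since $q_{12}v\le q_{12}^2/q_{22}\le q_{11}$, this is an instance of (3.5), and it is the one solved in step 4. Correctness follows by induction.

Apart from the recursive call, the work is $O(j-k)$. These amounts add up to $O(j)$. □

**Theorem 3.1** *(Exact computation of convex regression.) For arbitrary $x_1<\cdots<x_n$, positive weights and real responses, $\hat r_n$ can be computed exactly with $O(n^3)$ arithmetic operations and comparisons, storing $O(n^2)$ numbers. The algorithm is deterministic and strongly polynomial.*

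**Proof:** For $k=2,\dots,n-1$ in turn, and for each $j>k$, solve (3.3) by calling
$$
\mathrm{ROOT}(k;\,q_{11}+q_{12},\,\ell q_{12},\,e_1),
$$
and store the entry (3.4). This call reads only entries whose first index is less than $k$, and these are already available.

The end value of $\hat r_n$ minimizes the value function of $P(n-1,n,\cdot)$, so it is the zero of $\lambda_n$. Thus $\mathrm{ROOT}(n;0,0,0)$ returns $\hat r_n$. In all we have solved $O(n^2)$ equations, each at cost $O(n)$.

It remains to bound the bit lengths for rational input. Table entries are used only in the tests (3.6), so they influence later entries only through the choice of indices. The numbers $\ell,q_{11},q_{12},q_{22},e_1,e_2$ are computed directly from the input and have polynomial length.

After the first step of a recursion we have $d=0$. In homogeneous coordinates, step 4 then replaces $(c:e:1)$ by
$$
\big(q_{11}(q_{22}+c)-q_{12}^2\ :\ e_1(q_{22}+c)-q_{12}(e+e_2)\ :\ q_{22}+c\big).
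$$
This is a linear map with coefficients of polynomial length, and at most $n$ such maps are composed. Hence every $c$, $e$, $u$ and $v$ has polynomial length. The fitted values result from composing at most $n$ maps $b\mapsto u-vb$, so they and the table entries have polynomial length as well. □

### 3.3 The $\ell_1$ trend filter

**Theorem 3.2** *The conclusions of Theorem 3.1 also hold, for any given $\rho>0$, for the minimizer over $\mathcal L$ of*
$$
\phi(r)+\rho\sum_{1<i<n}\big|[r'](x_i)\big| .
$$

**Proof:** For $\eta\in\{-\rho,0,\rho\}$, define $P^\eta(k,j,a)$ from $P(k,j,a)$ by dropping convexity and adding
$$
\rho\sum_{1<i<j}\big|[r'](x_i)\big|-\eta\,r'(x_j-)
$$
to the criterion. These terms are convex and do not change when a constant is added to $r$. The solution is again continuous in $a$, since $r-a$ is the image of $y-a$ under a fixed proximal map. The residual sum is again the strictly increasing derivative of the minimal value.

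For $k\ge2$ there are now two relaxed problems, in which $\rho|[r'](x_k)|$ is replaced by $\eta'[r'](x_k)$ with $\eta'=\pm\rho$. For $k=1$ we put $\eta'=0$. The part of a relaxed problem on $[x_1,x_k]$ is the problem with parameter $\eta'$, and its last piece has the additional cost $(\eta'-\eta)(a-b)/\ell$. So (3.1) and (3.2) hold, with $\lambda_k$ taken for the parameter $\eta'$, after the substitutions
$$
e_1\to e_1+(\eta'-\eta)/\ell,\qquad e_2\to e_2-(\eta'-\eta)/\ell. \tag{3.7}
$$

We repeat the induction of Lemma 3.1, for all $\eta$ at once. In each relaxed problem the change of slope at $x_k$ increases strictly in $a$. It has a zero $a^\pm$, given by (3.3) and (3.4) with (3.7).

Since $\eta'z\le\rho|z|$, with equality when $\eta'z\ge0$, the relaxed solution with $\eta'=\rho$ solves $P^\eta(k,j,a)$ for $a\ge a^+$. Likewise the one with $\eta'=-\rho$ solves it for $a\le a^-$. Uniqueness of the solution implies $a^-\le a^+$.

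A solution with a nonzero change of slope at $x_k$ is a local, and hence global, minimizer of the corresponding relaxed problem. So for $a^-\le a\le a^+$ there is no change of slope at $x_k$, and the solution is that of $P^\eta(k-1,j,a)$. The last slope increases on each of the three ranges of $a$, which completes the induction.

We store both thresholds for each $(k,j,\eta)$, and give ROOT the additional argument $\eta$. Its scan stops with $\eta'=\rho$ if $\Psi_k(a^+)<e$, and with $\eta'=-\rho$ if $\Psi_k(a^-)>e$. Steps 3 and 4 use (3.7), and the recursive call has parameter $\eta'$. The estimator is returned by $\mathrm{ROOT}(n;0,0,0)$ with $\eta=0$. The proofs of Lemma 3.2 and Theorem 3.1 now apply, with at most six times as many table entries. □

## 4 The convex density estimator and the invelope

We now let the knots vary continuously. We treat two problems together, each described by an interval $I$, a data function $X$, a convex function $f$, a function $G$ and a closed set $Z$.

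*The density problem.* Let $I=[0,\infty)$, and let $X=\mathbb F_n$ be the empirical distribution function of $n$ distinct positive observations. Let $f=\tilde f_n$ minimize $\frac12\int g^2-\int g\,d\mathbb F_n$ over nonnegative convex decreasing functions. Put
$$
G(t)=\int_0^t\Big\{\int_0^uf(v)\,dv-\mathbb F_n(u)\Big\}\,du .
$$
By Lemmas 2.1 and 2.2 and Corollary 2.1 of GJW, $f$ is a piecewise linear density with at most $n$ changes of slope. The last of these, $\tau$, is the end of its support and lies beyond the data. Moreover $G\ge0$, with equality at every change of slope. Let $Z$ consist of these points together with $0$ and $[\tau,\infty)$.

*The Gaussian problem.* Let $I=\mathbb R$, $X(t)=W(t)+4t^3$ and $Y(t)=\int_0^tX(u)\,du$, where $W$ is standard two-sided Brownian motion. By Theorem 2.1 of Groeneboom, Jongbloed and Wellner (2001a), there is almost surely a function $H\ge Y$, the invelope, such that $H''$ is convex and $\int(H-Y)\,dH'''=0$. Put $f=H''$ and $G=H-Y$, and let $Z$ be the support of $df'$.

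In both problems
$$
dG'=f\,dx-dX,\qquad G\ge0,\qquad G=G'=0\ \text{ on }Z,\qquad df'(I\setminus Z)=0. \tag{4.1}
$$

For knots in $I$, define $\beta(s,t)$ and $\alpha(s,t;b)$ as in Section 2.2, using the criterion
$$
\frac12\int_Jg(x)^2\,dx-\int_Jg(x)\,dX(x),\qquad J=[s_p,t_q].
$$
The Brownian integral is defined pathwise by integration by parts. For $m\ge2$ put
$$
\beta_m=\sup_{s_1}\inf_{t_1}\ \inf_{s_2}\sup_{t_2}\cdots\beta(s,t),\qquad
\alpha_m(b)=\inf_{s_1,t_1}\ \sup_{s_2,t_2}\cdots\alpha(s,t;b).
$$
There are $m$ moves on each side, over $s_j<s_{j-1}$ and $t_j>t_{j-1}$ in $I$. In the density problem the moves on the left stop if $0$ is reached.

We need a form of the known geometric decay of linear spline kernels; compare Ciesielski (1963) and Ciesielski and Kamont (1997).

**Lemma 4.1** *Let $\mu$ be Lebesgue measure on $J$, and let $\delta>0$. Suppose that $K=K_1$ and $t_1-s_1\ge\delta$, or that $K=K_0$ and $t_2-s_1\ge\delta$. Then, with $C_\delta$ depending only on $\delta$,*
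$$
\int_J|K|\le C_\delta,\qquad (1+t_q-x_0)|K(t_q)|\le C_\delta(2/3)^q,\qquad (1+x_0-s_p)|K(s_p)|\le C_\delta(2/3)^p .
$$

**Proof:** Put $k_j=|K(t_j)|$, $d_0=t_1-s_1$, $d_j=t_{j+1}-t_j$ for $1\le j<q$, and $d_q=k_{q+1}=0$. For $2\le j\le q$, the kernel is orthogonal to the spline that equals one at $t_j$ and zero at the other knots. By Lemma 2.1 this says that
$$
d_{j-1}(k_{j-1}-2k_j)=d_j(2k_j-k_{j+1}).
$$
Backward induction gives $k_j\le k_{j-1}/2$, and then $d_jk_j\le\frac23d_{j-1}k_{j-1}$. Consequently $\int_{t_1}^{t_q}|K|\le3d_1k_1$, and
$$
(1+t_q-x_0)k_q\le2^{1-q}(1+d_0)k_1+d_1k_1\sum_{j=1}^{q-1}2^{j-q}(2/3)^{j-1}.
$$
The last sum is at most $5(2/3)^q$. By the same orthogonality, $M_1=d_1(2k_1-k_2)/6\ge d_1k_1/4$. The left side is treated symmetrically. So it suffices to bound $M_1$, its counterpart on the left, and $(1+d_0)\bar k$, where $\bar k=\max_{[s_1,t_1]}|K|$.

For $K_0$, the two nonnegative tail integrals and $d_0\bar k$ add up to $\int K_0=1$. So each is at most one, and $\bar k\le4/(d_0+d_1)\le4/\delta$.

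For $K_1$, the slope $v$ on $[s_1,t_1]$ satisfies $v=\int K_1^2\ge v^2d_0^3/12$. Since $K_1$ has a zero in that interval, $\bar k\le12/d_0^2$. The identity $\langle K_1,(\cdot-s_1)_+\rangle=1$ then gives $d_0M_1\le1+\bar kd_0^2/2\le7$, and the left tail is bounded in the same way. □

**Theorem 4.1** *(The least squares density estimator.) In the density problem, suppose that $x_0\in(0,\tau)$ is not a point where $\tilde f_n$ changes slope. Then for every $m\ge2n$,*
$$
\tilde f_n'(x_0)=\beta_m,\qquad \tilde f_n(x_0)=\alpha_m(\beta_m).
$$

**Theorem 4.2** *(The invelope.) In the Gaussian problem, take $x_0=0$. With probability one there is a finite $C$, depending on the path, such that for every $m\ge2$,*
$$
|\beta_m-H'''(0)|\le C(2/3)^m,\qquad \big|\alpha_m(H'''(0))-H''(0)\big|\le C(2/3)^m .
$$

**Proof of Theorems 4.1 and 4.2:** The first step is common to both problems. Suppose that $\delta=\operatorname{dist}(x_0,Z)>0$ and that $Z$ has points beyond every position from which a move is required. Let $g$ be the spline fit defining $\beta$ or $\alpha(s,t;f'(x_0))$, and let $K$ be the corresponding kernel.

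The normal equations and (4.1) give $\langle K,g-f\rangle=-\int_JK\,dG'$. Integrating by parts, we find that the remainder in Lemma 2.2 is
$$
\mathcal E=K(s_p)G'(s_p-)-K(t_q)G'(t_q+), \tag{4.2}
$$
where $G'(0-)=0$ in the density problem.

Fix $\epsilon>0$, and let one player move, as before, to the nearest point of $Z$ strictly beyond the current position. If $Z$ accumulates at that position from the side concerned, there is no nearest point. He then chooses a point of $Z$ so close that the length of the open interval crossed, multiplied by its $df'$-mass, is at most $\epsilon$.

Whichever player does this, we have $t_1-s_1\ge\delta$ in the game for the slope, and $t_2-s_1\ge\delta$ in the game for the value. So Lemma 4.1 applies. Since $|B(u)|\le|t_j-u|\int|K|$ on $(t_{j-1},t_j)$, and likewise on the left, each of this player's terms $R$ is at most $C_\delta\epsilon$.

The opponent's terms have the favourable sign. Applying this to each player and letting $\epsilon\downarrow0$, we obtain
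$$
|\beta_m-f'(x_0)|\le\bar{\mathcal E}_m,\qquad |\alpha_m(f'(x_0))-f(x_0)|\le\bar{\mathcal E}_m, \tag{4.3}
$$
where $\bar{\mathcal E}_m$ is the supremum of $|\mathcal E|$ over all plays in which one player uses such a strategy.

In the density problem the two suppositions hold by assumption and by the definition of $Z$. The player using the strategy needs at most $n$ of his own moves to reach $0$ on the left, and at most $n$ to reach $[\tau,\infty)$ on the right. If $m\ge2n$ he has that many moves on each side. Both terms in (4.2) then vanish, and Theorem 4.1 follows.

Now consider the Gaussian problem. Almost surely
$$
|W(t)|\le A(1+|t|)\ \text{ for all }t,\qquad \limsup_{t\downarrow0}\,t^{-2}\int_0^tW(u)\,du=\infty, \tag{4.4}
$$
for some finite $A$. The second property follows from Brownian scaling and Blumenthal's zero–one law.

If $0$ belonged to $Z$, we would have $H(0)=H'(0)=0$ and $Y(t)\le H(t)=O(t^2)$ near zero, contrary to (4.4). So $\delta>0$. Also $Y(t)/t^4\to1$ as $|t|\to\infty$, so $H$ cannot be a cubic on a half-line. Thus $Z$ is unbounded in both directions, and (4.3) applies.

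It remains to bound $G'$. We use the midpoint argument from Lemma 4.2 of GJW. On a component $(a,b)$ of the complement of $Z$, the function $H$ is the cubic that matches $Y$ and $Y'$ at both ends. Hence
$$
G(t)=-(t-a)^2(t-b)^2+\xi(t),
$$
where $\xi$ is the error of the same interpolation applied to $\int_0^tW$. With $\omega=\sup_{[a,b]}|W|$, we have $|\xi'|\le c\omega$ and $|\xi|\le c\omega(b-a)$. Here and below $c$ denotes an absolute constant.

Nonnegativity of $G$ at the midpoint gives $(b-a)^3\le c\omega$, and therefore $|G'|\le c\omega$ on $(a,b)$. For $t\in(a,b)$ we have $\omega\le A(1+|t|+b-a)$. So either $b-a\le1+|t|$, or $(b-a)^2\le2cA$. In both cases
$$
|G'(t)|\le A'(1+|t|),
$$
with $A'$ depending only on $A$. This also holds on $Z$, where $G'=0$.

By (4.2) and Lemma 4.1, $\bar{\mathcal E}_m\le2A'C_\delta(2/3)^m$. Theorem 4.2 now follows from (4.3). □

**Remark:** If the same player makes the last move on both sides, his strategy makes (4.2) vanish. Three knots therefore already give almost sure bounds for the slope in the limit distribution:
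$$
\sup_{s_1<0}\ \inf_{t_1>0}\ \inf_{s_2<s_1}\beta(s,t)\ \le\ H'''(0)\ \le\ \sup_{s_1<0}\ \inf_{t_1>0}\ \sup_{t_2>t_1}\beta(s,t).
$$

**Remark:** The proof did not use the uniqueness of the invelope, and it gives a new proof of that fact. Almost surely the second property in (4.4) holds for the increments of $W$ at every rational point. The argument then determines $H''$ at all rational points from $X$ alone, and tangency to $Y$ at a point of $Z$ determines $H$.
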